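# The Hidden Independence of Orthogonal Hyperplane Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperplane hashing (SimHash) encodes a vector by the signs of $m$ random projections, so that Hamming distances between codes estimate angles. Orthogonalizing the projections, as in Super-Bit and hypercube locality-sensitive hashing (LSH), improves it in practice. It also makes the bits dependent, and the known comparisons with independent hyperplanes concern variances or asymptotic collision rates. We settle the comparison of the error probabilities themselves. For every dimension $d$, every $m\le d$ and every angle, the Hamming distance between two orthogonal codes is distributed **exactly as a sum of $m$ independent Bernoulli variables**. Consequently, orthogonalization never increases the probability of a deviation of one bit or more, in either direction. The disagreement bits are strongly Rayleigh, and Bernstein's inequality holds with the reduced variance. We also show that orthogonal hyperplanes have the least variance among all unbiased binary codes of length at most $d$, and we compare collision probabilities for every hash with convex conical cells.

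## 1 Introduction & Related Work

Binary codes that preserve angles are a standard tool in similarity search, duplicate detection and kernel approximation. The basic construction [4, 6] records on which side of each of $m$ independent random hyperplanes a vector lies. Two vectors at angle $\theta$ are separated by a $\mathrm{Bin}(m,\theta/\pi)$ number of hyperplanes, so all error probabilities for the pair are explicit.

A common modification makes the hyperplanes mutually orthogonal. It appears as *hypercube LSH* [17], as *Super-Bit LSH* [9] and, for long codes, as hashing with *tight frames* [8]. Each of these works reports better accuracy than with independent hyperplanes.

The theory explains only part of this. Ji et al. proved that orthogonalization reduces the variance of the Hamming distance, first for $\theta\le\pi/2$ [9] and then for all angles [10]; see also [5]. Laarhoven [12] computed exponential rates, as $d\to\infty$, for the probability that two codes coincide. The Brascamp–Lieb inequality on the orthogonal group [2] yields a Chernoff bound, but with half the exponent available for independent hyperplanes.

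A search structure must keep the probability of a large error small over many pairs, and a smaller variance does not ensure this. The following question therefore remained, to our knowledge, open:

*At a given dimension, code length and angle, can orthogonalizing the hyperplanes make a large error more likely?*

We show that it cannot, by identifying the form of the law of the Hamming distance. Our contributions are as follows.

- The Hamming distance is distributed as a sum of independent coins whose biases are nondecreasing in the angle, and the disagreement bits are strongly Rayleigh [Sec. 3: Theorem 1, Corollary 1].
- Both tails are at most the **exact binomial tails** at every distance $t\ge1$ from the mean. The threshold $1$ is sharp [Sec. 3: Theorem 2].
- Thresholding the Hamming distance is a uniformly most powerful test of the angle. The leading constant in the code length sufficient for a finite data set drops by about 40% [Sec. 3.1].
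- No unbiased binary code with $m\le d$ bits has smaller variance [Sec. 4.1: Theorem 3].
- Orthogonalization lowers the collision probability of every hash with at least three convex conical cells, and improves its LSH exponent for sufficiently close neighbors [Sec. 4.2: Theorem 4].

## 2 Orthogonal Hyperplane Hashing

Let $d\ge2$, and let $\mathbf x,\mathbf y\in\mathbb R^d$ be unit vectors at angle $\theta\in[0,\pi]$. For directions $\mathbf w_1,\dots,\mathbf w_m$, the *disagreement bits* and the Hamming distance are
$$
\xi_i=\mathbf 1\{\operatorname{sgn}(\mathbf w_i^\top\mathbf x)\ne\operatorname{sgn}(\mathbf w_i^\top\mathbf y)\},\qquad H=\sum_{i=1}^m\xi_i .
$$
We write $p=\theta/\pi$. If each direction is uniform on the sphere, then $\mathbb E H=mp$.

**Independent hyperplanes:** For independent uniform directions, the Hamming distance $H^{\mathrm{iid}}$ has law $\mathrm{Bin}(m,p)$.

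**Orthogonal hyperplanes:** For $m\le d$, the directions are the first $m$ rows of a Haar-distributed matrix $\mathbf U\in O(d)$. We write $H^{\mathrm{ort}}=H_{m,d}(\theta)$.

### 2.1 Codes longer than the dimension

There are two usual constructions for $m>d$. A *block code* concatenates independent orthogonal blocks, so its Hamming distance is a sum of independent variables of the above type. A *frame code* applies the first $d$ columns of a Haar matrix in $O(m)$. Padding the inputs with zeros shows that its Hamming distance has the law of $H_{m,m}(\theta)$. It therefore suffices to treat $m\le d$.

## 3 Orthogonal Hyperplanes and Sums of Independent Coins

Table 1 places our main result among the earlier ones.

| | Ji et al. [9, 10] | Laarhoven [12] | via [2] | **this paper** |
|---|---|---|---|---|
| Quantity | variance | $\mathbb P[H=0]$ | Chernoff bound | **exact tails** |
| Dimension | any | $d\to\infty$ | any | **any** |
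| Versus independent hyperplanes | smaller | faster decay | half the exponent | **never larger** |

Table 1: Guarantees for the Hamming distance under orthogonal hyperplanes.

**Definition 1 (Poisson binomial and strongly Rayleigh laws).** A random variable is *Poisson binomial* with parameters $p_1,\dots,p_m\in[0,1]$ if it has the law of a sum of independent $\mathrm{Bernoulli}(p_j)$ variables. A random vector $\xi\in\{0,1\}^m$ is *strongly Rayleigh* [3] if $\mathbb E\prod_i z_i^{\xi_i}\neq0$ whenever all $z_i$ have positive imaginary part.

Poisson binomial laws are those whose generating polynomial has only real roots; see [15]. We therefore study
$$
G_{m,d}(\theta;z)=\mathbb E\big[z^{H_{m,d}(\theta)}\big],\qquad G_{0,d}=1 .
$$
We need its zeros in $z$ for fixed $\theta$. As in Sturm's oscillation theory, we find them by first counting zeros in the other variable.

The first step follows sign changes along a random great circle, a device also used by Kane [11] for noise sensitivity.

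**Lemma 1 (removing one hyperplane).** *Let $d\ge3$ and $1\le m\le d$. Let $u$ satisfy $\mathbb P[u\le s]=s^{d-2}$ for $s\in[0,1]$, and define $T_\theta\in(0,\pi)$ by $\cot T_\theta=(\cot\theta)/u$. For real $z$ and $\theta\in(0,\pi)$,*
$$
\partial_\theta G_{m,d}(\theta;z)=\frac{m(z-1)}{\pi}\,\mathbb E\,G_{m-1,d-1}(T_\theta;z). \tag{1}
$$

The average in (1) cannot increase the number of zeros, which gives an upper bound.

**Lemma 2 (few zeros).** *For $z<0$ and $0\le m\le d$, the function $G_{m,d}(\cdot\,;z)$ has at most $m$ distinct zeros in $(0,\pi)$.*

The matching lower bound comes from independent hyperplanes. Their generating function $(1+(z-1)\theta/\pi)^m$ has a zero of order $m$, and it is a smoothed version of $G_{m,d}$.

**Lemma 3 (many sign changes).** *For $z<0$ and $1\le m\le d$, the function $G_{m,d}(\cdot\,;z)$ changes sign at least $m$ times in $(0,\pi)$.*

Thus there are exactly $m$ zeros, and they never merge as $z$ varies. Tracking when they pass a given angle proves our main result.

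**Theorem 1 (hidden independence).** *Let $d\ge2$ and $1\le m\le d$. There are continuous nondecreasing functions $p_1,\dots,p_m:[0,\pi]\to[0,1]$, with $\sum_jp_j(\theta)=m\theta/\pi$, such that*
$$
\mathbb E\big[z^{H_{m,d}(\theta)}\big]=\prod_{j=1}^m\big(1-p_j(\theta)+p_j(\theta)z\big).
$$

The coins in Theorem 1 are not the bits $\xi_i$, which are exchangeable and dependent. The theorem does determine how the bits depend on each other.

**Corollary 1 (negative dependence).** *Under orthogonal hyperplanes, $(\xi_1,\dots,\xi_m)$ is strongly Rayleigh, and hence negatively associated. For all $c_i\ge0$ and $\lambda\in\mathbb R$,*
$$
\mathbb E\,e^{\lambda\sum_ic_i\xi_i}\le\prod_i\big(1-p+pe^{\lambda c_i}\big). \tag{2}
$$

The passage from negative dependence to (2) is the one used by Lin et al. [14] for monotone functions of $|\mathbf w_i^\top\mathbf z|$ with a single vector $\mathbf z$. Their dependence result does not cover the bits $\xi_i$, which involve two projections.

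We can now answer the question of Sec. 1.

**Theorem 2 (orthogonal versus independent hyperplanes).** *Let $d\ge2$, $1\le m\le d$ and $\theta\in[0,\pi]$.*

*(a) For every $t\ge1$,*
$$
\mathbb P[H^{\mathrm{ort}}\ge mp+t]\le\mathbb P[H^{\mathrm{iid}}\ge mp+t],\qquad
\mathbb P[H^{\mathrm{ort}}\le mp-t]\le\mathbb P[H^{\mathrm{iid}}\le mp-t].
$$

*(b) For every convex $f$, we have $\mathbb Ef(H^{\mathrm{ort}})\le\mathbb Ef(H^{\mathrm{iid}})$.*

*(c) Put $v=p(1-p)-\frac{m-1}{d-1}\cdot\frac{\sin^2\theta}{\pi^2}$. Then $\operatorname{Var}H^{\mathrm{ort}}\le mv$, and for every $\epsilon>0$,*
$$
\mathbb P\big[|H^{\mathrm{ort}}/m-p|\ge\epsilon\big]\le2\exp\Big(-\frac{m\epsilon^2}{2v+2\epsilon/3}\Big).
$$

*Parts (a) and (b) also hold for block and frame codes. Part (c) holds with $v=p(1-p)-\pi^{-2}\sin^2\theta$ for frame codes and for codes made of full blocks.*

**Remark:** The threshold $1$ in (a) cannot be lowered. For $m=d=2$ and $0<p<1/2$, we have $\mathbb P[H^{\mathrm{ort}}\ge1]=2p>2p-p^2=\mathbb P[H^{\mathrm{iid}}\ge1]$. This is a deviation of $t=1-2p$.

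All proofs are in Appendix A.

### 3.1 Applications

**Filtering by Hamming distance:** Search systems discard candidates whose Hamming distance to the query exceeds a threshold. The next result shows that no other use of the two codes does better.

**Corollary 2 (threshold tests are optimal).** *The laws of $H_{m,d}(\theta)$ have monotone likelihood ratio in $\theta$. Among tests of $\theta\le\theta_0$ against $\theta>\theta_0$ that observe only the two codes, a randomized threshold on $H^{\mathrm{ort}}$ is uniformly most powerful at every level in $(0,1)$.*

**Binary embeddings of finite sets:** For independent hyperplanes, Hoeffding's inequality shows that $\frac12\epsilon^{-2}\log(N^2/\delta)$ bits preserve all normalized angles among $N$ points to within $\epsilon$, with probability $1-\delta$. Orthogonality replaces the leading constant by $\frac12-\frac2{\pi^2}<0.298$ in every dimension.

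**Corollary 3 (shorter codes).** *The same guarantee holds for a frame code, or a code made of full blocks, whenever*
$$
m\ge\Big(\frac12-\frac2{\pi^2}+\frac{2\epsilon}3\Big)\frac{\log(N^2/\delta)}{\epsilon^2}.
$$

## 4 Beyond Hyperplanes

### 4.1 Arbitrary unbiased codes

A jointly measurable random map $F:\mathcal S^{d-1}\to\{\pm1\}^m$ is an *unbiased code* if the Hamming distance between $F(\mathbf x)$ and $F(\mathbf y)$ has mean $m\theta/\pi$ for every pair at every angle $\theta$. Its bits may be arbitrary functions with arbitrary dependence.

**Theorem 3 (minimum variance).** *Let $F$ be an unbiased code with $m\le d$. For every $\theta$, the variance of its Hamming distance, averaged over uniformly random pairs at angle $\theta$, is at least $\operatorname{Var}H_{m,d}(\theta)$.*

Orthogonal hyperplanes therefore minimize the worst-case variance at all angles simultaneously.

### 4.2 Arbitrary convex cells

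Let $k\le d$. Cover $\mathbb R^k$ by finitely many closed convex cones with nonempty, pairwise disjoint interiors, and hash $\mathbf x$ to the cone containing $\mathbf A\mathbf x$. This includes hypercube, simplex and cross-polytope hashing [1, 17], as well as hashing by spherical codes [13].

Let $P^{\mathrm{iid}}(\theta)$ be the collision probability when $\mathbf A$ has independent standard Gaussian entries. Let $P^{\mathrm{ort}}(\theta)$ be the collision probability when $\mathbf A$ consists of $k$ rows of $\mathbf U$. For a near angle $\theta_1$ and a far angle $\theta_2$, the *LSH exponent* is $\rho=\log P(\theta_1)/\log P(\theta_2)$, with $\rho=0$ if $P(\theta_1)>0=P(\theta_2)$.

**Theorem 4 (general hashes).** *Suppose there are at least three cones. Then $P^{\mathrm{ort}}(\theta)<P^{\mathrm{iid}}(\theta)$ for all $\theta\in(0,\pi)$. Moreover, for each $\theta_2\in(0,\pi)$, we have $\rho^{\mathrm{ort}}<\rho^{\mathrm{iid}}$ for all sufficiently small $\theta_1>0$.*

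## 5 Broader Impact

We have shown that the Hamming distance between orthogonal sign codes has the law of a sum of independent variables.

**Reuse of existing analyses:** Guarantees for SimHash that follow from binomial tails at distance at least one from the mean, together with a union bound, remain valid after orthogonalization with the same constants. Other results for independent sums, such as Bennett's inequality and the Berry–Esseen theorem, apply with the reduced variance.

**Scope:** Theorem 1 concerns one pair of inputs at a time and an exact Haar rotation. Theorem 4 compares LSH exponents only for small near angles. We do not know whether Theorem 3 extends from the variance to every convex loss.

## APPENDIX A: Proofs of Theoretical Results

Let $(\mathbf a,\mathbf b)$ be a uniformly random orthonormal pair in $\mathbb R^d$, and put $\gamma(t)=\mathbf a\cos t+\mathbf b\sin t$. Then $(\mathbf U\mathbf x,\mathbf U\mathbf y)$ has the law of $(\gamma(0),\gamma(\theta))$, and the law of $\gamma$ is invariant under shifts of $t$.

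Almost surely each coordinate $\gamma_i$ has exactly one zero $\phi_i$ in $(0,\pi)$, and this zero is uniformly distributed. The $\phi_i$ are almost surely distinct, because $a_ib_j-a_jb_i\neq0$ for $i\ne j$. We may thus take
$$
H_{m,d}(\theta)=\#\{i\le m:\phi_i<\theta\}.
$$
Write $P_j(\theta)=\mathbb P[H_{m,d}(\theta)=j]$. This representation shows that each $P_j$ is $(m/\pi)$-Lipschitz and that $P_0$ is nonincreasing. Replacing $\mathbf y$ by $-\mathbf y$ gives
$$
G_{m,d}(\pi-\theta;z)=z^mG_{m,d}(\theta;1/z). \tag{3}
$$
For $d=2$ we have $|\phi_1-\phi_2|=\pi/2$. Hence $G_{2,2}(\cdot\,;z)$ is affine on $[0,\pi/2]$ and on $[\pi/2,\pi]$, with values $1,z,z^2$ at $0,\pi/2,\pi$.

### A.1 Proof of Lemma 1

Let $N_i=\#\{j\le m:\phi_i<\phi_j<\theta\}$. As $i\le m$ ranges over the indices with $\phi_i<\theta$, the number $N_i$ takes each of the values $0,\dots,H-1$ once. Therefore
$$
z^H-1=(z-1)\sum_{i\le m}\mathbf 1\{\phi_i<\theta\}z^{N_i}.
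$$
All summands have the same expectation, so we compute the first.

Write $\gamma_1(t)=\pm r\sin(t-\phi_1)$, where $r^2=a_1^2+b_1^2$. The pair $(a_1,b_1)$ consists of two entries of one row of a Haar matrix. So $r^2\sim\mathrm{Beta}(1,\frac{d-2}2)$, independently of $\phi_1$. In particular $u=\sqrt{1-r^2}$ satisfies $\mathbb P[u\le s]=s^{d-2}$.

The orthonormal vectors $\gamma(\phi_1)$ and $\gamma'(\phi_1)$ have first coordinates $0$ and $\pm r$. Deleting that coordinate turns them into $\tilde{\mathbf a}$ and $u\tilde{\mathbf b}$, where $(\tilde{\mathbf a},\tilde{\mathbf b})$ is an orthonormal pair in $\mathbb R^{d-1}$. Given $(a_1,b_1)$, the law of the remaining coordinates is $O(d-1)$-invariant. Hence $(\tilde{\mathbf a},\tilde{\mathbf b})$ is uniform and independent of $(\phi_1,u)$.

The last $d-1$ coordinates of $\gamma(\phi_1+s)$ form the vector $\tilde{\mathbf a}\cos s+u\tilde{\mathbf b}\sin s$, whose angle with $\tilde{\mathbf a}$ is $T_s$. Given $u$ and $\phi_1=\theta-s$, the variable $N_1$ therefore has the law of $H_{m-1,d-1}(T_s)$. Integrating over $\phi_1$,
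$$
G_{m,d}(\theta;z)=1+\frac{m(z-1)}\pi\int_0^\theta\mathbb E\,G_{m-1,d-1}(T_s;z)\,ds .
$$
The integrand is continuous by dominated convergence, which gives (1). ∎

### A.2 Proof of Lemma 2

We use induction on $d$. The case $m=0$ is trivial. For $d=2$, the function $G_{1,2}$ is affine with one zero, and the description of $G_{2,2}$ above shows that it has two zeros.

Let $d\ge3$ and $m\ge1$. For $c\in\mathbb R$, put
$$
g(c)=G_{m-1,d-1}(\operatorname{arccot}c;z),\qquad A(c)=\mathbb E\,g(c/u),
$$
with $\operatorname{arccot}$ taking values in $(0,\pi)$. The function $g$ is bounded and continuous, and it has at most $m-1$ zeros by induction. For $c>0$, the substitution $s=c/u$ gives
$$
A(c)=(d-2)\,c^{d-2}\int_c^\infty g(s)s^{1-d}\,ds .
$$
Suppose $A$ vanishes at $0<c_1<\dots<c_n$. Then $g(s)s^{1-d}$ has integral zero over each of $(c_1,c_2),\dots,(c_n,\infty)$, so $g$ has at least $n$ positive zeros. The same argument applies on the negative half-line, and $A(0)=g(0)$.

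Thus $A$ has at most $m-1$ zeros. By (1), so does $\partial_\theta G_{m,d}$, and Rolle's theorem completes the proof. ∎

### A.3 Proof of Lemma 3

We use Laguerre's rule of signs [16] in the following form.

*Suppose that $h$ has at most $n$ sign changes on $(0,\infty)$, is not almost everywhere zero, and that $L(\lambda)=\int_0^\infty h(c)e^{-\lambda/c^2}dc$ converges absolutely for all $\lambda>0$. Then $L$ has at most $n$ zeros in $(0,\infty)$.*

This is clear for $n=0$. Otherwise let $h$ change sign at $c_0$. Differentiating $e^{\lambda/c_0^2}L(\lambda)$ multiplies the integrand by $c_0^{-2}-c^{-2}$, which removes that sign change. Induction and Rolle's theorem give the rule.

**Step 1: vanishing moments.** Let $\mathbf X,\mathbf Y$ be independent standard Gaussian vectors in $\mathbb R^d$. Put $S=\mathbf X^\top\mathbf Y$ and $D=\#\{i\le m:X_iY_i<0\}$.

For $|\tau|<1$, weighting the law of $(X_i,Y_i)$ by $e^{\tau X_iY_i}$ gives $(1-\tau^2)^{-1/2}$ times a centered Gaussian law with correlation $\tau$. Under that law the two signs differ with probability $\arccos(\tau)/\pi$. Hence
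$$
\mathbb E\big[z^De^{\tau S}\big]=(1-\tau^2)^{-d/2}\Big(1+(z-1)\frac{\arccos\tau}\pi\Big)^m .
$$
Since $z<0$, the right side has a zero of order $m$ at $\tau_0=\cos\frac{\pi}{1-z}\in(-1,1)$. The exponential moments are finite near $\tau_0$, so we may differentiate under the expectation. This gives
$$
\mathbb E\big[z^Dq(S)e^{\tau_0S}\big]=0\quad\text{for every polynomial }q\text{ of degree less than }m. \tag{4}
$$

**Step 2: removing the lengths.** Write $S=CRR'$, where $R=\|\mathbf X\|$, $R'=\|\mathbf Y\|$, and $C$ is the cosine of the angle between the two vectors. These three variables are independent. By rotation invariance,
$$
\mathbb E[z^D\mid C,R,R']=G_{m,d}(\arccos C;z).
$$
Let $f_0(c)$ be $G_{m,d}(\arccos c;z)$ times the density of $C$, which is positive on $(-1,1)$, and set $f_0=0$ elsewhere. Let $n_+$ and $n_-$ count the sign changes of $f_0$ on $(0,1)$ and on $(-1,0)$. Both are finite by Lemma 2.

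Multiplication by an independent $\chi_d$ variable acts on integrable signed densities by
$$
(Kf)(s)=\kappa_d\,|s|^{d-1}\int_{\{c:\,cs>0\}}f(c)\,|c|^{-d}e^{-s^2/(2c^2)}\,dc,\qquad \kappa_d>0 .
$$
With $f_2=K(Kf_0)$, equation (4) becomes
$$
\int f_2(s)q(s)e^{\tau_0s}ds=0\qquad(\deg q<m). \tag{5}
$$
Apply Laguerre's rule twice on each half-line, with $\lambda=s^2/2$. It shows that $f_2$, which is continuous away from $0$, has at most $n_+$ positive zeros and at most $n_-$ negative zeros. Allowing for the origin, $f_2$ changes sign at most $n_++n_-+1$ times.

Let $q$ have simple roots exactly at these sign changes. Then the integrand in (5) has one strict sign almost everywhere, so $\deg q\ge m$. Hence $n_++n_-\ge m-1$.

**Step 3: parity.** We now know that $G_{m,d}(\cdot\,;z)$ changes sign at least $m-1$ times. Its values at $0$ and $\pi$ are $1$ and $z^m$, so the number of sign changes has the parity of $m$. It is therefore at least $m$. ∎

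### A.4 Proof of Theorem 1

Write $G=G_{m,d}$. By Lemmas 2 and 3, for each $z<0$ the function $G(\cdot\,;z)$ has exactly $m$ zeros
$$
0<t_1(z)<\dots<t_m(z)<\pi,
$$
and it changes sign at each. These sign changes persist under small perturbations of $z$, and Lemma 2 allows no further zeros. So each $t_j$ is continuous.

**Step 1: which distances occur.** Consider pairs of unit vectors whose coordinates are all positive, except that the last coordinate of the second vector is negative. This set of pairs is open and connected. It contains pairs arbitrarily close to $(\mathbf e_1,\mathbf e_1)$ and to $(\mathbf e_d,-\mathbf e_d)$, so it contains a pair at every angle in $(0,\pi)$. Similarly, pairs with all coordinates positive realize exactly the angles in $[0,\pi/2)$. Since Haar measure has full support, we obtain:

- If $m<d$, then $P_0>0$ on $[0,\pi)$.
- If $m=d$, then $P_1>0$ on $(0,\pi)$ and $P_0>0$ on $[0,\pi/2)$, while $P_0=0$ on $[\pi/2,\pi]$.

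**Step 2: the limit $z\uparrow0$.** In this limit $G(\cdot\,;z)\to P_0$ uniformly. If $m<d$, it follows that $t_j(z)\to\pi$ for every $j$.

If $m=d$, it follows that $\liminf t_1(z)\ge\pi/2$. We claim that also $t_j(z)\to\pi$ for $j\ge2$. Write
$$
G=P_0+zQ,\qquad Q=\sum_{j\ge1}P_jz^{j-1},
$$
and fix $\eta\in(0,\pi/2)$. For small $|z|$, the function $Q$ is bounded below by a positive constant on $[\pi/4,\pi-\eta]$. On that interval $\log Q$ is therefore $\Lambda$-Lipschitz, with $\Lambda$ independent of $z$. In particular, $G=zQ$ has no zero in $[\pi/2,\pi-\eta]$.

It remains to exclude two zeros $s<t<\pi/2$. For small $|z|$, both would exceed $\pi/4$. The function $P_0$ is convex: this is explicit for $d=2$, and for $d\ge3$ it follows from (1) at $z=0$, because $T_\theta$ increases with $\theta$ and $G_{m-1,d-1}(\cdot\,;0)$ is nonincreasing. Since $P_0(\pi/2)=0$,
$$
e^{-\Lambda(t-s)}\le\frac{Q(t)}{Q(s)}=\frac{P_0(t)}{P_0(s)}\le\frac{\pi/2-t}{\pi/2-s}\le\exp\Big(-\frac{t-s}{\pi/2-s}\Big).
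$$
This forces $s\le\pi/2-1/\Lambda$, which is impossible for small $|z|$ because $\liminf t_1\ge\pi/2$. So $t_2(z)>\pi-\eta$ for small $|z|$, proving the claim.

**Step 3: the limit $z\to-\infty$.** Put $n=\min(m,d-1)$. By (3), $t_j(z)=\pi-t_{m+1-j}(1/z)$. Step 2 then gives $t_j(z)\to0$ for every $j\le n$.

**Step 4: the roots.** Fix $\theta\in(0,\pi/2)$. The polynomial $G(\theta;\cdot)$ has degree at most $n$, because $P_d(\theta)=P_0(\pi-\theta)=0$ when $m=d$.

For each $j\le n$, we have $t_j(z)<\theta$ for very negative $z$ and $t_j(z)>\theta$ for $z$ near $0$. So there is $z_j<0$ with $t_j(z_j)=\theta$. The numbers $z_j$ are distinct, because the curves $t_j$ never meet. They are therefore all the roots of $G(\theta;\cdot)$. As $G(\theta;1)=1$,
$$
G(\theta;z)=\prod_{j\le n}\frac{z-z_j}{1-z_j}=\prod_{j\le n}(1-p_j+p_jz),\qquad p_j=\frac1{1-z_j}\in(0,1).
$$
If $m=d$, add the parameter $p_d=0$.

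The solution $z_j=z_j(\theta)$ is unique, since a second one would be an additional root. If $\theta<\theta'<\pi/2$, the intermediate value theorem on $(z_j(\theta),0)$ then gives $z_j(\theta')>z_j(\theta)$. So the parameters are nondecreasing on $(0,\pi/2)$. By (3), the parameters $1-p_j(\pi-\theta)$ serve on $(\pi/2,\pi)$, and they are nondecreasing too.

Finally, the parameters are the roots of the monic polynomial $\sum_jP_j(\theta)(w-1)^jw^{m-j}$, whose coefficients are continuous on $[0,\pi]$. Listed in increasing order, they therefore extend continuously and monotonically to $\theta=0,\pi/2,\pi$. Their sum is $\mathbb EH=m\theta/\pi$. ∎

### A.5 Proof of Corollary 1

The bits are exchangeable, so $\mathbb E\prod_iz_i^{\xi_i}$ is symmetric and affine in each variable. By the Grace–Walsh–Szegő theorem, any value that such a polynomial takes with all arguments in the open upper half-plane is also taken at $(\zeta,\dots,\zeta)$ for some $\zeta$ in that half-plane. This value is $G_{m,d}(\theta;\zeta)$, which is nonzero by Theorem 1.

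Strongly Rayleigh vectors are negatively associated [3]: increasing functions of disjoint sets of coordinates have nonpositive covariance. The positive factors $e^{\lambda c_i\xi_i}$ are all nondecreasing or all nonincreasing, so splitting them off one at a time gives (2). ∎

### A.6 Proof of Theorem 2

Let $Z$ be Poisson binomial with $m$ parameters and mean $mp$, and let $B\sim\mathrm{Bin}(m,p)$. Hoeffding [7, Theorems 3 and 4] proved that:

- $\mathbb Ef(Z)\le\mathbb Ef(B)$ for convex $f$;
- $\mathbb P[Z\le j]\le\mathbb P[B\le j]$ for integers $j\le mp-1$;
- $\mathbb P[Z\ge j]\le\mathbb P[B\ge j]$ for integers $j\ge mp+1$.

Together with Theorem 1, these give (a) and (b).

For (c), let $\Delta(\theta)=p^2-\mathbb P[H_{2,d}(\theta)=2]$, so that
$$
\operatorname{Var}H^{\mathrm{ort}}=mp(1-p)-m(m-1)\Delta(\theta).
$$
If $d=2$, then $\Delta=\min(p,1-p)^2\ge\pi^{-2}\sin^2\theta$.

If $d\ge3$, comparing coefficients of $z^2$ in (1) with $m=2$ gives $\Delta'(\theta)=2\pi^{-2}(\theta-\mathbb ET_\theta)$. As a function of $u$, the angle $T_\theta$ equals $\theta$ at $u=1$ and has derivative $\sin\theta\cos\theta/(1-(1-u^2)\sin^2\theta)$. Since $\mathbb P[u\le s]=s^{d-2}$,
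$$
\theta-\mathbb ET_\theta=\int_0^1\frac{s^{d-2}\sin\theta\cos\theta}{1-(1-s^2)\sin^2\theta}\,ds .
$$
Integrating from $\Delta(0)=0$ and using $-\log(1-x)\ge x$,
$$
\Delta(\theta)=\frac1{\pi^2}\int_0^1s^{d-2}\,\frac{-\log\big(1-(1-s^2)\sin^2\theta\big)}{1-s^2}\,ds\ \ge\ \frac{\sin^2\theta}{\pi^2(d-1)} .
$$
Thus $\operatorname{Var}H^{\mathrm{ort}}\le mv$. The tail bound is Bernstein's inequality applied to the independent coins of Theorem 1.

The statements for long codes follow from Sec. 2.1. A sum of independent Poisson binomial variables is Poisson binomial, and the variances add. ∎

### A.7 Proofs of Corollaries 2 and 3

Consider a Poisson binomial law $(\mu_j)$ with all parameters in $(0,1)$. Raise one parameter from $a$ to $a'<1$ to obtain $(\mu'_j)$, and let $(r_j)$ be the law of the sum of the other coins. This sequence is log-concave with no internal zeros, so for $j<l$,
$$
\mu_j\mu'_l-\mu_l\mu'_j=(a'-a)(r_jr_{l-1}-r_{j-1}r_l)\ge0 .
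$$
Raising the parameters one at a time, and taking limits for parameters equal to $0$ or $1$, shows that Theorem 1 implies monotone likelihood ratio.

The joint law of the two codes is invariant under simultaneous permutations and sign flips of the coordinates. Given $H^{\mathrm{ort}}$ it is therefore uniform, so $H^{\mathrm{ort}}$ is sufficient for $\theta$. By the Karlin–Rubin theorem, one-sided threshold tests on a sufficient statistic with monotone likelihood ratio are uniformly most powerful. This proves Corollary 2.

For Corollary 3, put $x=\theta-\pi/2$. Then
$$
p(1-p)-\frac{\sin^2\theta}{\pi^2}=\frac14-\frac{x^2+\cos^2x}{\pi^2}\le\frac14-\frac1{\pi^2}.
$$
Apply Theorem 2(c) and a union bound over the fewer than $N^2/2$ pairs. ∎

### A.8 Proof of Theorem 3

We first show that every bit of $F$ is given by a hyperplane. For independent uniform $\mathbf x,\mathbf y$,
$$
\mathbb E\big[F(\mathbf x)^\top F(\mathbf y)\;\mathbf x^\top\mathbf y\big]=\sum_{i=1}^m\mathbb E_F\big\|\mathbb E_{\mathbf x}[F_i(\mathbf x)\mathbf x]\big\|^2 .
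$$
Unbiasedness determines the left side. It therefore equals its value for random hyperplanes, which is $m(\mathbb E|x_1|)^2$.

For any $\pm1$-valued function $f$,
$$
\big\|\mathbb E[f(\mathbf x)\mathbf x]\big\|=\max_{\|\mathbf w\|=1}\mathbb E[f(\mathbf x)\mathbf w^\top\mathbf x]\le\mathbb E|x_1|,
$$
with equality only if $f(\mathbf x)=\operatorname{sgn}(\mathbf w^\top\mathbf x)$ almost everywhere for some $\mathbf w$. So almost surely every $F_i$ has this form, with a unit normal $\mathbf w_i$.

Now let $(\mathbf x,\mathbf y)$ be a uniform pair at angle $\theta$. Each point is uniform, so the exceptional null sets do not matter. The averaged variance equals
$$
mp-(mp)^2+\sum_{i\ne j}\mathbb P[\xi_i=\xi_j=1].
$$
Condition on $F$, and let $\beta$ be the angle between $\mathbf w_i$ and $\mathbf w_j$. Project $\mathbf x,\mathbf y$ onto a plane containing both normals. The projected pair is rotation invariant, and the law of its angle $\alpha$ depends only on $d$ and $\theta$.

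On the circle of directions modulo $\pi$, the two hyperplanes leave gaps of lengths $\beta$ and $\pi-\beta$. Both separate the pair exactly when the complement of a uniformly placed arc of length $\alpha$ fits in one gap. Given $\alpha$, this has probability
$$
\frac{(\alpha+\beta-\pi)_++(\alpha-\beta)_+}\pi\ \ge\ \frac{(2\alpha-\pi)_+}\pi ,
$$
with equality at $\beta=\pi/2$. Orthogonal hyperplanes thus minimize every term of the sum. ∎

### A.9 Proof of Theorem 4

Extend the cones to $\mathbb R^d$ by ignoring the last $d-k$ coordinates, and write $P=P^{\mathrm{ort}}$.

**Convexity.** The interior of each cone is convex and lies in an open half-space through the origin. It therefore meets the circle $\gamma$ in an arc of length $\ell_j\in[0,\pi]$, and $\sum_j\ell_j=2\pi$ almost surely. Averaging over shifts of $\gamma$ gives
$$
P(\theta)=\frac1{2\pi}\,\mathbb E\sum_j(\ell_j-\theta)_+ .
$$
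Hence $P$ is convex, with $P(0)=1$ and $P(\pi)=0$. As $\theta\downarrow0$,
$$
\frac{1-P(\theta)}\theta\to\kappa:=\frac1{2\pi}\,\mathbb E\,\#\{j:\ell_j>0\}\in(0,\infty).
$$

If $P$ were affine, two independent uniform points would collide with probability $1/2$. That probability is $\sum_j\nu_j^2$, where the spherical measures $\nu_j\in(0,1/2]$ of the cones sum to $1$. With at least three cones, $\sum_j\nu_j^2<1/2$. So $P$ is not affine.

**Collision probabilities.** Let $\mathbf\Gamma$ be a $d\times d$ standard Gaussian matrix, and let $\alpha$ be the angle between $\mathbf\Gamma\mathbf x$ and $\mathbf\Gamma\mathbf y$. Since $\mathbf U\mathbf\Gamma$ has the law of $\mathbf\Gamma$, we have $P^{\mathrm{iid}}(\theta)=\mathbb EP(\alpha)$. The same identity for a single hyperplane gives $\mathbb E\alpha=\theta$.

For $\theta\in(0,\pi)$, the law of $\alpha$ has full support in $[0,\pi]$. Jensen's inequality is therefore strict, and $P(\theta)<P^{\mathrm{iid}}(\theta)<1$.

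**Exponents.** Write $\mathbf\Gamma\mathbf x=\mathbf g$ and $\mathbf\Gamma\mathbf y=\mathbf g\cos\theta+\mathbf g'\sin\theta$, with independent standard Gaussian vectors $\mathbf g,\mathbf g'$. Let $\mathbf g'_\perp$ be the component of $\mathbf g'$ orthogonal to $\mathbf g$. As $\theta\downarrow0$, almost surely $\alpha/\theta\to\|\mathbf g'_\perp\|/\|\mathbf g\|$. The limit has mean $\mathbb E\chi_{d-1}\cdot\mathbb E\chi_d^{-1}=1$.

Fatou's lemma gives $\liminf(1-P^{\mathrm{iid}}(\theta))/\theta\ge\kappa$, and $P^{\mathrm{iid}}\ge P$ gives the matching upper bound. Thus $\log P(\theta_1)/\log P^{\mathrm{iid}}(\theta_1)\to1$ as $\theta_1\downarrow0$. If $P(\theta_2)>0$, it follows that
$$
\lim_{\theta_1\downarrow0}\frac{\rho^{\mathrm{ort}}}{\rho^{\mathrm{iid}}}=\frac{\log P^{\mathrm{iid}}(\theta_2)}{\log P(\theta_2)}<1 .
$$
If $P(\theta_2)=0$, then $\rho^{\mathrm{ort}}=0<\rho^{\mathrm{iid}}$ for small $\theta_1$. ∎
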